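# A necessary and sufficient condition for semiglobal stability of the discrete-time Arrow-Hurwicz-Uzawa algorithm on smooth convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the smooth convex programs on which the Arrow-Hurwicz-Uzawa algorithm is stable for small constant stepsizes. We assume only that the cost and the constraints are convex with locally Lipschitz Hessians, and that a KKT pair exists. The answer is an eigenvector test, performed at any one KKT pair whose multiplier has maximal support. If the test is passed, then, for every compact set of initial conditions and all sufficiently small stepsizes, that pair is Lyapunov stable and the iterates converge to a KKT pair. If the test is failed, that pair is unstable for all sufficiently small stepsizes. Thus, second-order data decide stability even when the linearized algorithm has the eigenvalue one or does not exist. We also characterize semiglobal exponential stability.

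**Keywords** Convex programming · Primal-dual algorithm · Lyapunov stability · Degeneracy · Observability

**Mathematics Subject Classification** 90C25 · 37N40 · 93C55 · 93D20

## 1 Introduction

### 1.1 Problem overview and literature review

This article concerns the iteration

$$x^{t+1}=x^t-\gamma\nabla L(x^t,\lambda^t),\qquad \lambda^{t+1}=\max\{0,\ \lambda^t+\gamma g(x^t)\}, \tag{1}$$

where $\gamma>0$ is a constant stepsize, $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$, and $\nabla L$ is the gradient in $x$. It goes back to Arrow, Hurwicz and Uzawa [1], and its purpose is to solve the convex program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subj. to}\quad g_i(x)\le0,\quad i=1,\dots,r. \tag{2}$$

Algorithm (1) works on some programs and fails on others. The usual response to its failures has been to change it, through extrapolation [11, 14], modified Lagrangians [12], averaging [13], or special stepsize schedules [17]. We ask exactly when the unmodified algorithm works.

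Bin, Notarnicola and Parisini [2] proved that (1) is semiglobally exponentially stable if $f$ is strongly convex and the active constraint gradients are linearly independent. They also showed that, in general, no single stepsize works for all initial conditions. Their paper discusses the earlier local results and the gap in Uzawa's original proof, and a distributed version appears in [15].

Without strong convexity, the closest results are of two kinds. For unconstrained min-max problems with an invertible Jacobian at the solution, Wang and Chizat [18, Thm. 2.1] characterize local exponential convergence by an eigenvector condition. For the continuous-time projected dynamics, convergence holds under strict convexity [4, 6]. Holding and Lestas [10] show that the limiting trajectories of these dynamics solve linear equations, and an observability certificate for convergence is given in [19].

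Neither kind of result settles the question for (1). Flat directions of the Lagrangian and non-unique solutions give the linearized algorithm the eigenvalue one. If strict complementarity fails, the algorithm is not even differentiable at the solution. Moreover, each explicit step adds energy that is absent in continuous time, so convergence of the flow does not imply stability of (1).

### 1.2 Contributions

Let $f$ and $g_i$ be convex with locally Lipschitz Hessians, and let $z^\star=(x^\star,\lambda^\star)$ be a KKT pair whose multiplier has maximal support. We define *undamped modes* in terms of the constraint gradients and the Hessian of the Lagrangian at $z^\star$, and prove the following.

1. *Sufficiency.* If there is no undamped mode, then (1) is *semiglobally stable*. That is, for every compact set of initial conditions and all sufficiently small $\gamma$, the iterates converge to a KKT pair and $z^\star$ is Lyapunov stable.
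2. *Necessity.* If there is an undamped mode, then $z^\star$ is unstable for all sufficiently small $\gamma$.
3. *Exponential stability.* The property established in [2] holds if and only if there is no undamped mode, the multiplier is unique, and the second-order sufficient condition holds.

The first two statements need no strict convexity, growth condition, constraint qualification, strict complementarity, or uniqueness.

The following programs illustrate the criterion. Each has a strictly convex cost and the minimizer $x^\star=0$, and in each case the continuous-time dynamics converge.

| Cost | Constraints | Algorithm (1), small $\gamma$ |
|---|---|---|
| $x_1^2-x_2+x_2^4$ | $x_2\le0$ | unstable |
| $x_1^2-x_2+x_2^4$ | $x_2\le0,\ x_1+x_2\le0$ | semiglobally exponentially stable |
| $x_1^4-x_2+x_2^4$ | $x_2\le0,\ x_1+x_2\le0$ | unstable |
| $(x_1+x_2)^4-x_2+x_2^2$ | $x_2\le0$ | semiglobally stable, not exponentially |

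The constraint $x_1+x_2\le0$ has zero multiplier, yet it stabilizes the second program. A continuous-time instance of this effect is [10, Ex. 26]. The same constraint does not stabilize the third program, so the criterion must distinguish two kinds of weakly active constraints.

### 1.3 A systems-theoretic approach

We take from [2] the view of (1) as a damped oscillator, and the use of a primal-dual cross term. The constraints with positive multipliers act as springs, and curvature provides damping. A weakly active constraint acts as a wall. It absorbs the oscillation if the iterates cannot retreat from it without meeting curvature or another constraint.

For sufficiency, we show that the nonlinear terms are either controlled by the square root of the dissipated energy or have a favorable sign. We then prove an observability inequality: over a fixed horizon, the squared *speed* of the algorithm halves, up to a multiple of the dissipation. Relating observability to stabilization is classical [9]. Here it is essential to observe the speed, since the distance to the solutions may decay very slowly. For necessity, we construct a cone to which the iterates keep returning with a geometrically growing oscillation.

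### 1.4 Organization and notation

*Organization.* Section 2 sets the framework, Sect. 3 states the results, and Sect. 4 proves them.

*Notation.* We write $|\cdot|$ for the Euclidean and operator norms, and $\overline{\mathbb B}_K(z)$ for the closed ball of radius $K$ about $z$. Vector inequalities and maxima are componentwise. An index set used as a subscript selects components or rows, and conditions over an empty index set are void. The state is $z=(x,\lambda)\in\mathcal Z:=\mathbb R^n\times(\mathbb R_{\ge0})^r$, and $z^+$ is its image under one step of (1).

## 2 The framework

### 2.1 Standing assumptions and optimality conditions

**Assumption 1** The functions $f,g_1,\dots,g_r:\mathbb R^n\to\mathbb R$ are convex and twice differentiable, with locally Lipschitz Hessians.

**Assumption 2** The set $\mathcal Z^\star$ of points $(x,\lambda)\in\mathcal Z$ satisfying the KKT conditions $\nabla L(x,\lambda)=0$, $g(x)\le0$, $\langle\lambda,g(x)\rangle=0$ is nonempty.

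The points of $\mathcal Z^\star$ are the equilibria of (1). Moreover, $\mathcal Z^\star$ is the product of the set of minimizers and the convex set of Lagrange multipliers [16, Sect. 28]. We call a KKT pair *central* if the support of its multiplier contains the support of every other multiplier. Averaging finitely many multipliers shows that central pairs exist.

We fix a central pair $z^\star=(x^\star,\lambda^\star)$ and write $\tilde z=(\tilde x,\tilde\lambda):=z-z^\star$. Let $G$ be the matrix with rows $G_i:=\nabla g_i(x^\star)^\top$, and let $H:=\nabla^2_{xx}L(x^\star,\lambda^\star)$. The strongly active, weakly active, and inactive constraints are indexed by

$$\mathrm A:=\{i:\lambda_i^\star>0\},\qquad \mathrm W:=\{i:\lambda_i^\star=0=g_i(x^\star)\},\qquad \mathrm I:=\{i:g_i(x^\star)<0\}.$$

### 2.2 Pinned constraints and undamped modes

The critical directions without curvature form the polyhedral cone

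$$\mathcal C:=\{d\in\mathbb R^n: Hd=0,\ G_{\mathrm A}d=0,\ G_{\mathrm W}d\le0\}.$$

The second-order sufficient condition at $z^\star$ reads $\mathcal C=\{0\}$. A weakly active constraint is *pinned* if no direction in $\mathcal C$ moves away from it. The pinned constraints are indexed by

$$\mathrm P:=\{i\in\mathrm W: G_id=0\ \text{ for all }d\in\mathcal C\}.$$

**Definition 1** An *undamped mode* is a nonzero $u\in\mathbb R^n$ such that, for some $\omega>0$,

$$G_{\mathrm A}^\top G_{\mathrm A}u=\omega^2u,\qquad Hu=0,\qquad G_{\mathrm P}u=0.$$

Given a minimizer, $\mathrm A$ and $\mathrm P$ can be found by linear programming. The existence of an undamped mode is then a question of linear algebra. The next lemma is proved in the Appendix.

**Lemma 1** *Under Assumptions 1 and 2, the following hold.*

1. *There is $d_1\in\mathbb R^n$ with $G_{\mathrm A}d_1=0$ and $G_id_1\le-1$ for all $i\in\mathrm W$.*
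2. *There is $d_2\in\mathcal C$ with $G_id_2\le-1$ for all $i\in\mathrm W\setminus\mathrm P$.*
3. *There are vectors $q_{\mathrm P}>0$, $q_{\mathrm A}$ and $p$ with $G_{\mathrm P}^\top q_{\mathrm P}+G_{\mathrm A}^\top q_{\mathrm A}=Hp$.*
4. *Every $z\in\mathcal Z^\star$ satisfies $G_{\mathrm A}\tilde x=0$ and $G_{\mathrm A}^\top\tilde\lambda_{\mathrm A}=0$.*
5. *The undamped modes do not depend on the choice of the central pair.*

## 3 Main result

We measure the violation of the KKT conditions by the tangent residual $R\ge0$ (see [3]), defined by

$$R(z)^2:=|\nabla L(x,\lambda)|^2+\sum_{i:\lambda_i>0}g_i(x)^2+\sum_{i:\lambda_i=0}\max\{0,g_i(x)\}^2 .$$

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $z^\star$ be a central KKT pair.*

**(a)** *Suppose that there is no undamped mode. For each compact $\Xi_0\subseteq\mathcal Z$ there are $\bar\gamma,c>0$ such that, for all $\gamma\in(0,\bar\gamma)$, every solution of (1) starting in $\Xi_0$ converges to a point of $\mathcal Z^\star$ and satisfies*

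$$\sup_{t\in\mathbb N}|z^t-z^\star|^2\le(1+c\gamma)|z^0-z^\star|^2,\qquad \sum_{t=0}^\infty\gamma R(z^t)^2\le c. \tag{3}$$

**(b)** *Suppose that there is an undamped mode. There are $\bar\gamma,c>0$ such that, for all $\gamma\in(0,\bar\gamma)$, every neighborhood of $z^\star$ in $\mathcal Z$ contains the initial condition of a solution with*

$$\sup_{t\in\mathbb N}\operatorname{dist}(z^t,\mathcal Z^\star)\ge c\gamma^2 .$$

In case (a), all but at most $c/(\gamma\varepsilon^2)$ iterates have residual at most $\varepsilon$. In case (b), the escape time tends to infinity as $z^0\to z^\star$, by continuity of (1). Hence convergence to $\mathcal Z^\star$ cannot be uniform on any neighborhood of $z^\star$. Part (b) does not describe the eventual behavior of individual solutions.

The threshold $\bar\gamma$ in (a) must be allowed to depend on $z^\star$. For example, minimize $-x$ subject to $x\le0$ and $x+x^2\le0$. At a central pair, the linearization of (1) in the variables $(x,\lambda_1+\lambda_2)$ has determinant $1-2\gamma\lambda_2^\star+2\gamma^2$. That pair is therefore unstable when $\gamma>\lambda_2^\star$.

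**Corollary 1** *In the setting of Theorem 1, the following are equivalent.*

*(i) For each compact $\Xi_0\subseteq\mathcal Z$ and all sufficiently small $\gamma$, there are $\sigma>0$ and $\mu\in(0,1)$ such that $|\tilde z^t|\le\sigma\mu^t|\tilde z^0|$ for all $t\in\mathbb N$ and $z^0\in\Xi_0$.*

*(ii) There is no undamped mode, $\mathcal C=\{0\}$, and the rows of $G_{\mathrm A}$ are linearly independent.*

*If they hold, one can take $\sigma=3$ and $\mu=e^{-c\gamma}$, with $c>0$ depending on $\Xi_0$ but not on $\gamma$.*

When $H$ is positive definite, our proofs of (a) and of (ii)$\Rightarrow$(i) need only $C^2$ data (see Remark 1). They therefore contain the theorem of [2]. The estimates given there have $1-\mu$ of order $\gamma^2$, and $\sigma$ unbounded as $\gamma\to0$.

The criterion can always be met by rewriting the constraints. Such transformations are classical in continuous time [1, 6, 10].

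**Corollary 2** *Under Assumptions 1 and 2, replacing each $g_i$ by $e^{g_i}-1$ leaves $\mathcal Z^\star$ unchanged and yields a program to which Theorem 1(a) applies.*

*Proof* The replacement preserves Assumption 1, the feasible set, and the gradients of the active constraints. It adds $\sum_{i\in\mathrm A}\lambda_i^\star G_i^\top G_i$ to $H$. Hence $G_{\mathrm A}$ vanishes on the kernel of the new Hessian, and there is no undamped mode. □

## 4 Proof of Theorem 1

Sections 4.1 and 4.2 collect the basic estimates. Part (a) is proved in Sects. 4.3 and 4.4, and part (b) in Sects. 4.5 and 4.6. Section 4.7 proves Corollary 1. Assumptions 1 and 2 are in force throughout.

### 4.1 Preliminary definitions

Choose $K_0>0$ with $\Xi_0\subseteq\overline{\mathbb B}_{K_0}(z^\star)$, taking $K_0=1$ for part (b). Let $\mathcal K:=\mathcal Z\cap\overline{\mathbb B}_{K_0+1}(z^\star)$. The letter $k$ denotes positive constants that may change from line to line. They depend only on the program, $z^\star$ and $K_0$.

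The map $F(z):=(\nabla L(x,\lambda),-g(x))$ is monotone on $\mathcal Z$, and $z^+$ is the projection of $z-\gamma F(z)$ onto $\mathcal Z$. Let $\ell\ge1$ be a Lipschitz constant of $F$ on $\mathcal K$. Note that

$$R(z)=\min\{|F(z)-(0,\nu')|:\ \nu'\ge0,\ \langle\nu',\lambda\rangle=0\}. \tag{4}$$

The *velocity* of the algorithm is

$$v:=\frac{z^+-z}{\gamma}=-F(z)+(0,\nu),\qquad \nu:=\max\{0,-\lambda/\gamma-g(x)\}.$$

Here $0\le\nu_i\le|g_i(x)|$ and $\langle\nu,\lambda^+\rangle=0$. The *dissipation* is

$$D(z):=\langle F(z),\tilde z\rangle+\langle\nu,\lambda^\star\rangle .$$

It is nonnegative, since $\langle F(z),\tilde z\rangle\ge\langle F(z^\star),\tilde z\rangle\ge0$. Along a solution we write $R_t:=R(z^t)$ and $D_t:=D(z^t)$.

Finally, define a skew-symmetric operator on $\mathbb R^n\times\mathbb R^{\mathrm A}$ by

$$\Omega(\xi,\eta_{\mathrm A}):=(G_{\mathrm A}^\top\eta_{\mathrm A},\,-G_{\mathrm A}\xi).$$

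For $m\in\mathbb R^n\times\mathbb R^{\mathrm A}$, let $\xi_m(\tau)$ be the $\mathbb R^n$-component of $e^{-\tau\Omega}m$.

### 4.2 Preparatory lemmas

**Lemma 2** *For all $z\in\mathcal K$, we have $|v|\le R(z)$ and*

$$|\tilde z^+|^2\le|\tilde z|^2-2\gamma D(z)+\gamma^2R(z)^2, \tag{5}$$

$$|\tilde z^+|^2\le(1+\gamma^2\ell^2)|\tilde z|^2 . \tag{6}$$

*If also $z^+\in\mathcal K$, then $R(z^+)^2\le(1+\gamma^2\ell^2)|v|^2$.*

*Proof* The dual components of $v$ are $\max\{-\lambda_i/\gamma,g_i(x)\}$. Hence each squared component of $v$ is at most the corresponding term of $R(z)^2$. Next,

$$|\tilde z^+|^2=|\tilde z|^2-2\gamma D(z)+2\gamma\langle\nu,\lambda\rangle+\gamma^2|v|^2 .$$

If $\nu_i\lambda_i>0$, then $\lambda_i=-\gamma(g_i(x)+\nu_i)$. The index $i$ then contributes $\gamma^2(g_i(x)^2-\nu_i^2)\le\gamma^2g_i(x)^2$ to the last two terms. This proves (5).

Inequality (6) follows from monotonicity of $F$ and nonexpansiveness of the projection. Finally, (4) at $z^+$ with $\nu'=\nu$ gives $R(z^+)\le|F(z^+)-F(z)-v|$. The last claim follows because $\langle F(z^+)-F(z),v\rangle\ge0$. □

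The next lemma controls the nonlinear terms on all of $\mathcal K$.

**Lemma 3** *For all $z\in\mathcal K$ and $\gamma>0$, each of the quantities*

$$|\nabla L(x,\lambda)-G_{\mathrm A}^\top\tilde\lambda_{\mathrm A}-G_{\mathrm W}^\top\lambda_{\mathrm W}|,\qquad |g_{\mathrm A}(x)+\nu_{\mathrm A}-G_{\mathrm A}\tilde x|,$$

$$|H\tilde x|,\qquad|\lambda_{\mathrm I}|,\qquad\lambda_i|\nabla g_i(x)-\nabla g_i(x^\star)|\quad(i=1,\dots,r)$$

*is at most $k\sqrt{D(z)}$.*

*Proof* We use Glaeser's inequality [8]. If $\psi\ge0$ on $\overline{\mathbb B}_1(y)$, its gradient is $k$-Lipschitz there, and $|\nabla\psi(y)|\le k$, then

$$|\nabla\psi(y)|^2\le2k\psi(y). \tag{7}$$

This follows by evaluating $\psi$ at $y-\nabla\psi(y)/k$.

Put $g_0:=f$ and $\lambda_0=\lambda_0^\star:=1$. For $i=0,\dots,r$, define the nonnegative functions

$$b_i(x):=g_i(x)-g_i(x^\star)-\langle\nabla g_i(x^\star),\tilde x\rangle,\qquad \hat b_i(x):=g_i(x^\star)-g_i(x)+\langle\nabla g_i(x),\tilde x\rangle .$$

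Let $\varphi(x):=L(x,\lambda^\star)-f(x^\star)=\sum_{i=0}^r\lambda_i^\star b_i(x)$. Direct substitution gives

$$D(z)=\varphi(x)+\sum_{i=0}^r\lambda_i\hat b_i(x)+\sum_{i\in\mathrm I}\lambda_i|g_i(x^\star)|+\langle\nu,\lambda^\star\rangle .$$

All terms are nonnegative, and $D$ is bounded on $\mathcal K$ uniformly in $\gamma$. Therefore $|\lambda_{\mathrm I}|+|b_{\mathrm A}(x)|+|\nu_{\mathrm A}|\le kD\le k\sqrt D$. This bounds the second and fourth quantities.

Apply (7) at $x^\star$ to $y\mapsto g_i(y)-g_i(x)-\langle\nabla g_i(x),y-x\rangle$. We obtain $|\nabla g_i(x)-\nabla g_i(x^\star)|^2\le k\hat b_i(x)$. This bounds the last quantity, also for $i=0$. The first bound then follows from

$$\nabla L(x,\lambda)-G^\top\tilde\lambda=\sum_{i=0}^r\lambda_i\big(\nabla g_i(x)-\nabla g_i(x^\star)\big).$$

It remains to show that

$$|H\tilde x|^2\le k\varphi(x). \tag{8}$$

Let $e:=\tilde x/2$ and, for $s\in[0,1]$, let $\psi_s(y):=\langle\nabla\varphi(y+se)-\nabla\varphi(y),e\rangle$. Since $\varphi$ is convex and nonnegative, with $\varphi(x^\star)=0$, we have $\psi_s\ge0$ and

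$$\psi_s(x^\star)\le\langle\nabla\varphi(x^\star+e),e\rangle\le\varphi(x).$$

By Assumption 1, the gradients $\nabla\psi_s(y)=(\nabla^2\varphi(y+se)-\nabla^2\varphi(y))e$ are uniformly bounded and Lipschitz on $\overline{\mathbb B}_1(x^\star)$. Hence (7) gives $|(\nabla^2\varphi(x^\star+se)-H)e|\le k\sqrt{\varphi(x)}$. Integrating over $s$ yields

$$|\nabla\varphi(x^\star+e)-He|\le k\sqrt{\varphi(x)}.$$

By (7) again, $|\nabla\varphi(x^\star+e)|^2\le k\varphi(x^\star+e)\le k\varphi(x)$. This proves (8). □

*Remark 1* In part (a) and in the implication (ii)$\Rightarrow$(i), Lipschitz continuity of the Hessians is used only for (8). If the data are $C^2$ and $H$ is positive definite, (8) follows from Taylor's formula and convexity.

Let $\mathcal S$ be the affine subspace of $\mathbb R^{n+r}$ defined by

$$H\tilde x=0,\quad G_{\mathrm A}\tilde x=0,\quad G_{\mathrm P}\tilde x=0,\quad G_{\mathrm A}^\top\tilde\lambda_{\mathrm A}=0,\quad\lambda_{\mathrm W}=0,\quad\lambda_{\mathrm I}=0. \tag{9}$$

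**Lemma 4** *For all $z\in\mathcal K$, $\operatorname{dist}(z,\mathcal S)\le k\big(R(z)+\sqrt{D(z)}\big)$.*

*Proof* Put $\Delta:=R(z)+\sqrt{D(z)}$. It suffices to bound each left-hand side in (9) by $k\Delta$.

Lemma 3 and $|v|\le R(z)$ give this bound for $H\tilde x$, $G_{\mathrm A}\tilde x$, $\lambda_{\mathrm I}$, and $G_{\mathrm A}^\top\tilde\lambda_{\mathrm A}+G_{\mathrm W}^\top\lambda_{\mathrm W}$. Pairing the last vector with $d_1$ bounds $\lambda_{\mathrm W}$, and hence also $G_{\mathrm A}^\top\tilde\lambda_{\mathrm A}$.

For $i\in\mathrm P$, convexity gives $G_i\tilde x\le g_i(x)\le\Delta$. Lemma 1(3) gives $|\langle q_{\mathrm P},G_{\mathrm P}\tilde x\rangle|\le k\Delta$. Since $q_{\mathrm P}>0$, these imply $|G_{\mathrm P}\tilde x|\le k\Delta$. □

**Lemma 5** *Suppose that $H\xi_m(\tau)=0$ and $G_{\mathrm P}\xi_m(\tau)\le0$ for all $\tau\ge0$. Then $G_{\mathrm P}\xi_m\equiv0$. If there is no undamped mode, then also $\Omega m=0$.*

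*Proof* The function $\xi_m$ is bounded and solves $\ddot\xi=-G_{\mathrm A}^\top G_{\mathrm A}\xi$. Thus it is a finite sum

$$\xi_m(\tau)=a_0+\sum_{\omega>0}(a_\omega\cos\omega\tau+a'_\omega\sin\omega\tau),$$

with $G_{\mathrm A}a_0=0$ and $a_\omega,a'_\omega\in\ker(G_{\mathrm A}^\top G_{\mathrm A}-\omega^2I)$.

By Lemma 1(3), $\langle q_{\mathrm P},G_{\mathrm P}\xi_m\rangle=-\langle q_{\mathrm A},G_{\mathrm A}\xi_m\rangle$, which has zero time average. A nonpositive trigonometric sum with zero average has zero mean square, and so vanishes. Hence $G_{\mathrm P}\xi_m\equiv0$.

It follows that each $a_\omega$ and $a'_\omega$ is zero or an undamped mode. If all are zero, then $\xi_m\equiv a_0$. Since $G_{\mathrm A}a_0=0$, the whole orbit $e^{-\tau\Omega}m$ is constant. □

### 4.3 The observability inequality

**Lemma 6** *Suppose that there is no undamped mode. Then there is an integer $T\ge1$ with the following property. If $\gamma\le T^{-2}$, $N:=\lceil T/\gamma\rceil$, and a solution satisfies $z^0,\dots,z^N\in\mathcal K$, then*

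$$R_N^2\le\frac12R_0^2+T\sum_{t<N}\gamma D_t. \tag{10}$$

*Proof* Suppose not. For each $T$, choose a stepsize and a solution violating (10). We suppress their dependence on $T$, and let $T\to\infty$.

*Step 1: rescaling.* Put $\rho:=R_0$. It is positive, since otherwise the solution is constant and (10) holds. We have $(1+\gamma^2\ell^2)^N\to1$. Lemma 2 and the failure of (10) therefore give, for large $T$,

$$\frac\rho2\le|v^t|\le R_t\le2\rho\quad(t<N),\qquad\sum_{t<N}\gamma\varepsilon_t^2\le\frac2T,\quad\text{where }\varepsilon_t:=\frac{\sqrt{D_t}}\rho. \tag{11}$$

In particular, $\varepsilon_{t_0}\le1$ for some $t_0\le1/\gamma$. Since $|z^{t_0}-z^0|\le2\rho$, Lemma 4 provides $\hat z\in\mathcal S$ with $|z^0-\hat z|\le k\rho$.

Interpolate the points $(z^t-\hat z)/\rho$ linearly at the times $\tau=\gamma t$. The resulting curves are $2$-Lipschitz and uniformly bounded at $\tau=0$. A subsequence converges locally uniformly to a Lipschitz curve $(\xi,\eta):[0,\infty)\to\mathbb R^n\times\mathbb R^r$.

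*Step 2: the limit dynamics.* By (11), the sum of $\gamma\varepsilon_t$ over any bounded range of $\tau$ tends to zero. Lemma 3 and $\hat z\in\mathcal S$ then imply

$$\dot\xi=-G_{\mathrm A}^\top\eta_{\mathrm A}-G_{\mathrm W}^\top\eta_{\mathrm W},\quad\dot\eta_{\mathrm A}=G_{\mathrm A}\xi,\quad H\xi=0,\quad\eta_{\mathrm I}=0,\quad\eta_{\mathrm W}\ge0. \tag{12}$$

We claim that, almost everywhere,

$$\dot\eta_i\ge G_i\xi\qquad\text{for }i\in\mathrm P, \tag{13}$$

$$\dot\eta_i\le1+G_i(\xi-\xi(0))\qquad\text{on }\{\eta_i>0\},\text{ for }i\in\mathrm W. \tag{14}$$

Inequality (13) is the limit of $g_i(x^t)+\nu_i^t\ge G_i\tilde x^t=G_i(x^t-\hat x)$.

For (14), take a compact interval on which $\eta_i\ge2\delta>0$. For large $T$, both $\lambda_i^t$ and $\lambda_i^{t+1}$ exceed $\delta\rho$ at the corresponding times, so $\nu_i^t=0$. Convexity and the last bound of Lemma 3 give

$$g_i(x^t)\le g_i(x^0)+\langle\nabla g_i(x^t),x^t-x^0\rangle\le\rho+G_i(x^t-x^0)+\frac{k\varepsilon_t}{\delta}|x^t-x^0|.$$

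Dividing by $\rho$ and passing to the limit in integrated form proves (14).

*Step 3: the limit curve converges.* Let $\bar\xi:=(2+|G||\xi(0)|)d_1$. By (12), (14) and Lemma 1(1),

$$\frac12\frac{d}{d\tau}\big(|\xi-\bar\xi|^2+|\eta|^2\big)\le\sum_{i\in\mathrm W}\eta_i\big(1-G_i\xi(0)+G_i\bar\xi\big)\le-\sum_{i\in\mathrm W}\eta_i .$$

Thus $\eta_{\mathrm W}$ is integrable. Being Lipschitz, it tends to zero.

The function $w:=(\xi,\eta_{\mathrm A})$ solves $\dot w=-\Omega w-(G_{\mathrm W}^\top\eta_{\mathrm W},0)$. Hence $w(\tau)-e^{-\tau\Omega}m\to0$ for some $m$. By compactness of the orthogonal group, there are $\tau_j\to\infty$ with $e^{-\tau_j\Omega}\to I$. Then $\xi(\cdot+\tau_j)\to\xi_m$ uniformly on $[0,\infty)$, and so $H\xi_m=0$.

Integrate (13) over translates by $\tau_j$ of an arbitrary bounded interval. Since $\eta_{\mathrm W}\to0$, we get $G_{\mathrm P}\xi_m\le0$ on $[0,\infty)$. Lemma 5 now gives $\Omega m=0$. Therefore $(\xi,\eta)(\tau)$ has a limit as $\tau\to\infty$.

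*Step 4: the limit curve does not converge.* Put $c_0:=1/(2\sqrt{n+r})$, $\bar\tau:=c_0/(4\ell)$ and $J:=\lfloor\bar\tau/\gamma\rfloor$. Fix $t$ with $J\le t<N$. By (11), some component of $v^t$ has modulus at least $c_0\rho$. Moreover,

$$|F(z^s)-F(z^t)|\le c_0\rho/2\qquad(t-J\le s\le t).$$

Suppose first that this component is primal, or is dual and positive. Then it agrees with the corresponding component of $-F$ throughout this range. It keeps its sign and has modulus at least $c_0\rho/2$.

Otherwise it belongs to a multiplier with $\lambda_i^t>0$ and $g_i(x^t)\le-c_0\rho$. Backward induction gives

$$\lambda_i^s=\lambda_i^{s+1}-\gamma g_i(x^s)\ge\lambda_i^{s+1}+\gamma c_0\rho/2\qquad(t-J\le s<t).$$

In both cases, $|z^t-z^{t-J}|\ge\gamma Jc_0\rho/2$. In the limit, $|(\xi,\eta)(\tau)-(\xi,\eta)(\tau-\bar\tau)|\ge\bar\tau c_0/2$ for all $\tau>\bar\tau$. This contradicts Step 3. □

### 4.4 Equiboundedness, convergence, and stability

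We now prove part (a). Take $T$ and $N$ from Lemma 6. Let $\gamma$ be so small that $8T^2\gamma\le1$ and $(1+\gamma^2\ell^2)^N\le2$. Note that $\gamma N\le2T$.

Suppose that $z^0,\dots,z^{t-1}\in\mathcal K$. For $s<N$, Lemma 2 gives $R_s^2\le2R_0^2$. For $s\ge N$, we apply (10) starting at time $s-N$. Summing over $s<t$ gives

$$\sum_{s<t}\gamma R_s^2\le4TR_0^2+\frac12\sum_{s<t}\gamma R_s^2+2T^2\sum_{s<t}\gamma D_s ,$$

and therefore

$$\sum_{s<t}\gamma R_s^2\le8T^2\Big(R_0^2+\sum_{s<t}\gamma D_s\Big). \tag{15}$$

Summing (5) and inserting (15), we obtain

$$|\tilde z^t|^2+\sum_{s<t}\gamma D_s\le|\tilde z^0|^2+8T^2\gamma R_0^2. \tag{16}$$

The residual is bounded on $\mathcal K$. For small $\gamma$ and $z^0\in\Xi_0$, the right-hand side of (16) is thus at most $K_0^2+1$. By induction, the solution stays in $\mathcal K$. Then (15) and (16) give the second bound in (3).

In particular, $v^t\to0$. By continuity of (1), any cluster point $z^\infty$ of the solution lies in $\mathcal Z^\star$. The proofs of (5) and of $D\ge0$ apply to every KKT pair, so

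$$|z^{t+1}-z^\infty|^2\le|z^t-z^\infty|^2+\gamma^2R_t^2 .$$

The last term is summable, and hence $z^t\to z^\infty$.

It remains to prove the first bound in (3). Let $N_1:=\lceil1/\gamma\rceil\le N$. For $t\le N_1$, (6) gives $|\tilde z^t|^2\le\min\{2,1+k\gamma\}|\tilde z^0|^2$. We claim that

$$R_{N_1}\le k|\tilde z^0|. \tag{17}$$

Choose $\delta>0$ such that $g_i(x)\le-\delta$ whenever $i\in\mathrm I$ and $|\tilde x|\le2\delta$. If $|\tilde z^0|>\delta$, then (17) follows from boundedness of $R$.

If $|\tilde z^0|\le\delta$, each $\lambda_i$ with $i\in\mathrm I$ starts at most at $\delta$. At each of the first $N_1$ steps, it decreases by at least $\gamma\delta$ or is set to zero. Thus $\lambda_{\mathrm I}^{N_1}=0$. Taking $\nu'=-g(x^\star)$ in (4) gives $R_{N_1}\le|F(z^{N_1})-F(z^\star)|$, which proves (17).

Now apply (16) from time $N_1$. Together with (17), it yields the first bound in (3) for all $t\ge N_1$. This proves part (a).

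Applying (15) from time $N_1$ as well, we also get

$$\sum_{t\ge N_1}\gamma(R_t^2+D_t)\le k|\tilde z^0|^2. \tag{18}$$

Both (3) and (18) hold, with the same constants, for every solution that stays in $\mathcal K$.

### 4.5 Averaged dynamics near $z^\star$

We turn to part (b), and assume that an undamped mode exists. The oscillations that meet no curvature and cross no wall form the closed convex cone

$$\mathcal M:=\{m:\ H\xi_m(\tau)=0,\ G_{\mathrm W}\xi_m(\tau)\le0\ \text{ for all }\tau\in\mathbb R\}.$$

This cone is invariant under $e^{\tau\Omega}$ for all $\tau$.

**Lemma 7** *Some $m\in\mathcal M$ has $\Omega m\ne0$. Moreover, there is $\kappa>0$ such that, for each $m\in\mathcal M$, some $m'\in\mathcal M$ satisfies $\Omega m'=\Omega m$ and $|m'|\le\kappa|\Omega m|$.*

*Proof* Suppose that $H$ and $G_{\mathrm P}$ annihilate $\xi_{m_1}(\tau)$ for all $\tau$. By Lemma 1(2),

$$m':=m_1+|G||m_1|(d_2,0)\in\mathcal M,\qquad\Omega m'=\Omega m_1 .$$

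For the first claim, take $m_1=(u,0)$ with $u$ an undamped mode, so that $\xi_{m_1}(\tau)=u\cos\omega\tau$.

For the second, let $m_1$ be $m$ minus the time average of its orbit. By Lemma 5, $H$ and $G_{\mathrm P}$ annihilate $\xi_m$, and hence also $\xi_{m_1}$. Since $m_1$ is the projection of $m$ onto $(\ker\Omega)^\perp$, we have $\Omega m_1=\Omega m$ and $|m_1|\le k|\Omega m|$. □

Consider a solution with $\lambda_{\mathrm I}^0=0$ and $0<\rho:=|\tilde z^0|\le\gamma^2$. Define the rescaled and rotated variables

$$(\xi^t,\eta^t):=\tilde z^t/\rho,\qquad w^t:=(\xi^t,\eta_{\mathrm A}^t),\qquad\zeta^t:=e^{\gamma t\Omega}w^t,$$

and the oscillation energy $E_t:=|\Omega w^t|^2=|\Omega\zeta^t|^2$.

**Lemma 8** *For small $\gamma$ and all $t\le\gamma^{-2}$, such a solution satisfies $\lambda_{\mathrm I}^t=0$, $|\tilde z^t|\le k\rho$, and*

$$|\zeta^t|^2+|\eta_{\mathrm W}^t|^2\le1+\gamma^2\sum_{s<t}E_s+k\sqrt\gamma, \tag{19}$$

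$$\langle m,\zeta^t-\zeta^0\rangle\ge\frac{\gamma^2}2\sum_{s<t}\langle\Omega m,\Omega\zeta^s\rangle-k\gamma|m|\qquad\text{for all }m\in\mathcal M. \tag{20}$$

*Moreover, uniformly over such solutions,*

$$\gamma^2\sum_{t\le\gamma^{-2}}\big(\operatorname{dist}(w^t,\mathcal M)+|\eta_{\mathrm W}^t|\big)\to0\qquad\text{as }\gamma\to0. \tag{21}$$

*Proof* By (6), $|\tilde z^t|\le e^{\ell^2}\rho$ for $t\le\gamma^{-2}+1$. For small $\gamma$, it follows that $\lambda_{\mathrm A}^t>0$ and $\lambda_{\mathrm I}^t=0$ in this range. Since $\rho\le\gamma^2$, Taylor's formula gives

$$\begin{aligned}w^+&=w-\gamma\Omega w-\gamma(H\xi+G_{\mathrm W}^\top\eta_{\mathrm W},\,0)+O(\gamma^3),\\ \eta_{\mathrm W}^+&=\max\{0,\eta_{\mathrm W}+\gamma G_{\mathrm W}\xi\}+O(\gamma^3).\end{aligned} \tag{22}$$

*Proof of (19).* The second line of (22) implies $|\eta_{\mathrm W}^+|^2=\langle\eta_{\mathrm W}^+,\eta_{\mathrm W}+\gamma G_{\mathrm W}\xi\rangle+O(\gamma^3)$. Hence

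$$|\eta_{\mathrm W}^+|^2\le|\eta_{\mathrm W}|^2+2\gamma\langle\eta_{\mathrm W}^+,G_{\mathrm W}\xi\rangle+k\gamma^3.$$

Define $V:=|w|^2+|\eta_{\mathrm W}|^2-2\gamma\langle\eta_{\mathrm W},G_{\mathrm W}\xi\rangle$. Expanding $|w^+|^2$ and using $|\xi^+-\xi|+|\eta_{\mathrm W}^+-\eta_{\mathrm W}|\le k\gamma$, we find

$$V^+-V\le-2\gamma\langle\xi,H\xi\rangle+\gamma^2|\Omega w|^2+k\gamma^2(|H\xi|+|\eta_{\mathrm W}|+\gamma). \tag{23}$$

All variables are bounded, so summing over $t\le\gamma^{-2}$ gives $\gamma\sum|H\xi^t|^2\le k$. By the Cauchy-Schwarz inequality, $\gamma^2\sum|H\xi^t|\le k\sqrt\gamma$. Furthermore, Lemma 1(1) gives

$$\langle d_1,\xi^+-\xi\rangle\ge\gamma|\eta_{\mathrm W}|-k\gamma|H\xi|-k\gamma^3.$$

Summing this inequality too, we conclude that

$$\gamma^2\sum_{t\le\gamma^{-2}}(|H\xi^t|+|\eta_{\mathrm W}^t|)\le k\sqrt\gamma. \tag{24}$$

Inserting (24) into the sum of (23) proves (19).

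*Proof of (20).* Pair the first line of (22) with $e^{-\gamma(t+1)\Omega}m\in\mathcal M$. The term containing $H$ vanishes, and the term containing $\eta_{\mathrm W}$ is nonnegative. Since $e^{\gamma\Omega}(I-\gamma\Omega)=I-\gamma^2\Omega^2/2+O(\gamma^3)$, we obtain

$$\langle m,\zeta^{t+1}-\zeta^t\rangle\ge\frac{\gamma^2}2\langle\Omega m,\Omega\zeta^t\rangle-k\gamma^3|m|.$$

Summation gives (20).

*Proof of (21).* We use the Krylov-Bogolyubov argument. Take any sequence of such solutions with $\gamma\to0$. Let $\pi$ be a weak limit point of the empirical measures of $\{w^t:t\le\gamma^{-2}\}$. By (24), it suffices to show that $\operatorname{supp}\pi\subseteq\mathcal M$.

For smooth $\psi$, (22) gives

$$\psi(w^+)-\psi(w)=-\gamma\langle\nabla\psi(w),\Omega w\rangle+\gamma\,O(|H\xi|+|\eta_{\mathrm W}|+\gamma).$$

Sum over $t$, multiply by $\gamma$, and use (24). This yields $\int\langle\nabla\psi,\Omega w\rangle\,d\pi=0$, so $\pi$ is invariant under $e^{\tau\Omega}$.

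For smooth $\psi\ge0$ and $i\in\mathrm W$, (22) also gives

$$\gamma\psi(w)G_i\xi\le\psi(w^+)\eta_i^+-\psi(w)\eta_i+\gamma\,O(|\eta_{\mathrm W}|+\gamma).$$

In the same way, $\int\psi\,G_i\xi\,d\pi\le0$. Thus $G_{\mathrm W}\xi\le0$ on $\operatorname{supp}\pi$. By (24), also $H\xi=0$ there. Since the support is invariant, it lies in $\mathcal M$. □

### 4.6 Instability

With $\kappa$ from Lemma 7 and $\bar\omega:=|\Omega|>0$, set

$$h:=\min\Big\{1,\frac1{4\bar\omega^2},\frac1{64\kappa^2\bar\omega^4}\Big\},\qquad\theta:=\frac h{16\kappa^2}.$$

Choose $\alpha\in(0,\theta/(6h)]$ such that $|\Omega m|^2\ge\alpha$ for some unit vector $m\in\mathcal M$. For $\delta\in(0,1)$, let $\mathcal Q_\delta$ be the set of $z\in\mathcal Z\setminus\{z^\star\}$ satisfying

$$\lambda_{\mathrm I}=0,\qquad|\Omega(\tilde x,\tilde\lambda_{\mathrm A})|^2\ge\alpha|\tilde z|^2,\qquad\operatorname{dist}\big((\tilde x,\tilde\lambda_{\mathrm A}),\mathcal M\big)+|\lambda_{\mathrm W}|\le\delta|\tilde z|. \tag{25}$$

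By the choice of $\alpha$, this set contains points arbitrarily close to $z^\star$.

**Lemma 9** *There is $\delta>0$ such that the following holds for all sufficiently small $\gamma$. If $z^0\in\mathcal Q_\delta$ and $|\tilde z^0|\le\gamma^2$, then there is $t\ge1$ with $z^t\in\mathcal Q_\delta$ and $E_t\ge(1+\theta/2)E_0$.*

*Proof* We take $\gamma\le\delta^4$. The constants $k$ below do not depend on $\delta$. Let $m$ be the projection of $w^0$ onto $\mathcal M$, and put

$$a:=|\Omega m|,\qquad e^t:=\zeta^t-m,\qquad N:=\lfloor h/\gamma^2\rfloor,\qquad\bar e:=\max_{t\le N}|e^t|.$$

We have $|m|\le1$, $E_0\ge\alpha$ and $|a^2-E_0|\le k\delta$. In particular, $a\ge\sqrt\alpha/2$ for small $\delta$.

Subtract twice (20) from (19). Since $1-2\langle m,w^0\rangle+|m|^2=|e^0|^2+|\eta_{\mathrm W}^0|^2\le\delta^2$, we get

$$|e^t|^2\le k\delta^2+\gamma^2\sum_{s<t}\langle\Omega\zeta^s,\Omega e^s\rangle\qquad(t\le N). \tag{26}$$

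Thus $\bar e^2\le k\delta^2+ha\bar\omega\bar e+h\bar\omega^2\bar e^2$. As $h\bar\omega^2\le1/4$, this implies

$$\bar e\le2ha\bar\omega+k\delta. \tag{27}$$

Next, apply (20) to the vector $m'$ of Lemma 7. Using (27), we find

$$\kappa a|e^N|\ge\langle m',e^N\rangle\ge\frac h2(a^2-a\bar\omega\bar e)-k\delta\ge\frac{ha^2}4-k\delta .$$

Hence $|e^N|^2\ge h^2a^2/(16\kappa^2)-k\delta$. Insert the identity $2\langle\Omega\zeta^s,\Omega e^s\rangle=E_s-a^2+|\Omega e^s|^2$ into (26) to obtain

$$\begin{aligned}\gamma^2\sum_{s<N}(E_s-a^2)&\ge2|e^N|^2-h\bar\omega^2\bar e^2-k\delta\\&\ge\frac{h^2a^2}{8\kappa^2}-4h^3\bar\omega^4a^2-k\delta\ \ge\ h\theta a^2-k\delta .\end{aligned}$$

Also, (27) gives $E_s\le(a+\bar\omega\bar e)^2\le\frac94E_0+k\delta$ for $s\le N$. In view of (19) and $E_0\ge\alpha$, we can now fix $\delta$ so small that

$$\frac1N\sum_{s<N}E_s\ge\Big(1+\frac{3\theta}4\Big)E_0,\qquad\frac{|\tilde z^t|^2}{\rho^2}\le1+3hE_0\quad(t\le N). \tag{28}$$

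The $E_s$ are uniformly bounded. By (28), the fraction of times $t<N$ with $E_t\ge(1+\theta/2)E_0$ is therefore bounded below by a positive constant independent of $\gamma$ and $z^0$. By (21), for small $\gamma$ one of these times also satisfies

$$\operatorname{dist}(w^t,\mathcal M)+|\eta_{\mathrm W}^t|\le\delta\sqrt\alpha/\bar\omega .$$

At that time, $|\tilde z^t|/\rho\ge\sqrt{E_t}/\bar\omega\ge\sqrt\alpha/\bar\omega$. Thus the third condition in (25) holds. The second follows from

$$\alpha|\tilde z^t|^2/\rho^2\le\alpha+3h\alpha E_0\le(1+\theta/2)E_0\le E_t .$$

The first holds by Lemma 8. □

Start from any $z^0\in\mathcal Q_\delta$ close to $z^\star$. Apply Lemma 9 repeatedly, as long as the point it returns satisfies $|\tilde z|\le\gamma^2$. Each application multiplies $|\Omega(\tilde x,\tilde\lambda_{\mathrm A})|^2$ by at least $1+\theta/2$. The solution therefore reaches a point $z^t\in\mathcal Q_\delta$ with $|\tilde z^t|>\gamma^2$.

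By Lemma 1(4), $\Omega(\tilde x,\tilde\lambda_{\mathrm A})$ vanishes on $\mathcal Z^\star$. Hence

$$\bar\omega\operatorname{dist}(z^t,\mathcal Z^\star)\ge|\Omega(\tilde x^t,\tilde\lambda_{\mathrm A}^t)|\ge\sqrt\alpha\,\gamma^2 .$$

This proves part (b), and completes the proof of Theorem 1. □

### 4.7 Exponential bound

We finally prove Corollary 1. Assume (ii). Then $\mathrm P=\mathrm W$, and the equations (9) force $\mathcal S=\{z^\star\}$. Lemma 4 and (18), together with (6) for $t<N_1$, give

$$\sum_{t=0}^\infty\gamma|\tilde z^t|^2\le k|\tilde z^0|^2$$

for every solution that stays in $\mathcal K$.

We conclude by Datko's argument [5]. For small $\gamma$, (3) applied from time $s$ gives $|\tilde z^t|^2\le2|\tilde z^s|^2$ for all $t\ge s$. Hence $\gamma t|\tilde z^t|^2\le2k|\tilde z^0|^2$. The distance to $z^\star$ therefore at least halves every $N_2:=\lceil8k/\gamma\rceil$ steps, and

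$$|\tilde z^t|\le\sqrt2\,2^{-\lfloor t/N_2\rfloor}|\tilde z^0|\le3e^{-c\gamma t}|\tilde z^0|.$$

Conversely, assume (i). Theorem 1(b) excludes undamped modes. If $G_{\mathrm A}^\top y=0$, adding a small multiple of $y$ to $\lambda_{\mathrm A}^\star$ produces an equilibrium, so $y=0$.

Now let $d\in\mathcal C$ and $z^0=z^\star+\varepsilon(d,0)$ with $\varepsilon\downarrow0$. Induction in (1) gives $\tilde z^t=\varepsilon(d,0)+o(\varepsilon)$ for each fixed $t$ and $\gamma$. Choosing $t$ with $\sigma\mu^t<1$ shows that $d=0$. □

## 5 Conclusions

For convex programs with locally Lipschitz Hessians and a KKT pair, an undamped mode is the only obstruction to semiglobal stability of (1) at a central pair. Higher-order terms cannot create stability or destroy it for small stepsizes. In contrast, a constraint with zero multiplier can be decisive, provided that it is pinned.

Three questions remain. Lemma 6 is proved by compactness, so it gives no explicit stepsize threshold. We do not know whether the criterion holds for all $C^2$ data. Nor do we know whether an undamped mode always produces a non-convergent solution, in addition to the instability proved here.

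## A Proof of Lemma 1

(1) Suppose that no such $d_1$ exists. Motzkin's theorem of the alternative gives $y_{\mathrm A}$ and a nonzero $y_{\mathrm W}\ge0$ with $G_{\mathrm A}^\top y_{\mathrm A}+G_{\mathrm W}^\top y_{\mathrm W}=0$. Put $y_{\mathrm I}:=0$. For small $\varepsilon>0$, $\lambda^\star+\varepsilon y$ is a multiplier with larger support than $\lambda^\star$. This contradicts centrality.

(2) For each $i\in\mathrm W\setminus\mathrm P$, choose $d\in\mathcal C$ with $G_id=-1$, and add these vectors.

(3) This is the argument of Goldman and Tucker [7]. The functional $-\sum_{i\in\mathrm P}G_i$ vanishes on $\mathcal C$. By Farkas' lemma, there are $p$, $q_{\mathrm A}$ and $y_{\mathrm W}\ge0$ with

$$-\sum_{i\in\mathrm P}G_i^\top=-Hp+G_{\mathrm A}^\top q_{\mathrm A}+G_{\mathrm W}^\top y_{\mathrm W}.$$

Pairing with $d_2$ shows that $y_i=0$ for $i\in\mathrm W\setminus\mathrm P$. Take $q_i:=1+y_i$ for $i\in\mathrm P$.

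(4) We use the functions $\varphi$ and $b_i$ from the proof of Lemma 3, which does not rely on the present lemma. Let $(x,\lambda)\in\mathcal Z^\star$. Since $(x,\lambda^\star)$ is a KKT pair, $g_{\mathrm A}(x)=0$ and $\varphi(x)=0$. Thus $b_{\mathrm A}(x)=0$, and so $G_{\mathrm A}\tilde x=0$. Since $(x^\star,\lambda)$ is a KKT pair and $\lambda$ is supported in $\mathrm A$, also $G_{\mathrm A}^\top\tilde\lambda_{\mathrm A}=0$.

(5) Let $(x',\lambda')$ be another central pair, and mark the associated objects with primes. Clearly $\mathrm A'=\mathrm A$. For $i\in\mathrm A$, the point $x'$ minimizes $b_i$. Hence $G'_{\mathrm A}=G_{\mathrm A}$.

Inequality (8) holds on every bounded set, with a suitable $k$. It gives $H(x'-x^\star)=0$. Let $u\in\ker H'$. The matrices $H'$ and $\nabla^2\varphi(x')$ are positive combinations of the same positive semidefinite matrices, so they have the same kernel. Hence $\varphi(x'+\varepsilon u)=o(\varepsilon^2)$, and (8) gives $Hu=0$. By symmetry, $\ker H'=\ker H$.

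Finally, $G_{\mathrm W}(x'-x^\star)\le g_{\mathrm W}(x')\le0$, so $x'-x^\star\in\mathcal C$. For $i\in\mathrm P$, it follows that $0\ge g_i(x')=b_i(x')\ge0$. Thus $i\in\mathrm W'$ and $G_i'=G_i$. Pairing the identity in item (3) with any $d\in\mathcal C'$ now gives $G_{\mathrm P}d=0$. Hence $\mathrm P\subseteq\mathrm P'$, and equality follows by symmetry. Definition 1 therefore gives the same vectors at both pairs. □
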